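# Sparse Semi-Oblivious Routing: Sharp Bounds for Few Random Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-oblivious routing fixes a few candidate paths for each pair of vertices and chooses the sending rates once the demand is known. Consider an undirected $n$-vertex multigraph with polynomially many edges. Zuzic, Haeupler and Roeyskoe proved that sampling $\alpha+\mathrm{cut}(s,t)$ paths per pair from an oblivious routing $R$ is, with high probability, $O(\log^2 n\,(\alpha+n^{O(1/\alpha)}))$-competitive with $R$ on all demands. We show that the worst-case loss of this construction is
$$\Theta\left(n^{2/(\alpha+2)}+\frac{\log n}{\log\log n}\right)$$
for every $1\le\alpha\le n$, with constants independent of $\alpha$.

In the same model, we determine the optimal exponents of integral routing with $\alpha$ paths per pair. Up to polylogarithmic factors, the best worst-case ratio against the offline optimum is $n^{2/(\alpha+1)}$ on $\{0,1\}$-demands and $n^{1/(\alpha+1)}$ on permutation demands. With $O(\log n)$ paths per pair we obtain ratio $O(\log n)$ on $\{0,1\}$-demands. This improves on $O(\log^3 n/\log\log n)$ and is optimal at this sparsity up to a factor $O(\log\log\log n)$.

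The analysis of sampling uses a process that puts as much flow on each sampled path as an exponential potential allows. The bound for permutations comes from a different construction, in which groups of sources share their random choices.

## 1 Introduction

This paper concerns the following path selection task.

> *An undirected $n$-vertex network is given. For each source and destination we must install a short list of paths. An adversary then sees the lists and chooses the traffic. We distribute the traffic over the installed paths, aiming to keep the load of the busiest edge small.*

If the distribution over paths must also be fixed in advance, the task is *oblivious routing*. Räcke [Räc08] showed that competitive ratio $O(\log n)$ is then achievable in every graph, although his routings may use many paths per pair. The version with adjustable rates is *semi-oblivious routing* [HKL07]. It appears in traffic engineering, where changing rates is much cheaper than installing paths [KYY+18].

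Zuzic, Haeupler and Roeyskoe [ZHR23] proved that short lists suffice. They draw $\alpha+\mathrm{cut}(s,t)$ independent paths for each pair $(s,t)$ from an oblivious routing $R$, where $\mathrm{cut}(s,t)$ is the size of a minimum $(s,t)$-cut. Their main theorem [ZHR23, Theorem 5.3] bounds the loss relative to $R$ by
$$O\left(\log^2 n\left(\alpha+n^{O(1/\alpha)}\right)\right).$$
They also give a lower bound of order $n^{1/(2\alpha)}/\alpha$ for any choice of $\alpha$ paths per pair.

These results leave two gaps. The upper bound is at least of order $\log^3n/\log\log n$ for every $\alpha$. The exponents are also far apart: on graphs with $m$ edges, the proof of the upper bound gives $m^{c/\alpha}$ with $c\ge128$.

### 1.1 Our Results and Consequences

We determine the worst-case loss of this sampling construction up to a constant factor. As in [ZHR23], all graphs are undirected, may have parallel edges, and have polynomially many edges.

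The first row of the table compares a sample with $R$, using fractional routing. The other rows compare the best path system with the offline optimum, using integral routing.

| Setting | Upper bound of [ZHR23] | Our upper bound | Our lower bound |
|---|---|---|---|
| $(\alpha+\mathrm{cut})$-sample, $\alpha\le n$, all demands | $O(\log^2n\,(\alpha+n^{O(1/\alpha)}))$ | $O\big(n^{2/(\alpha+2)}+\frac{\log n}{\log\log n}\big)$ | matching |
| $\alpha$ paths, $\{0,1\}$-demands | as above | $O(n^{2/(\alpha+1)}\log n)$ | $\Omega(n^{2/(\alpha+1)})$ |
| $\alpha$ paths, permutation demands | as above | $O(n^{1/(\alpha+1)}\log^2n\log(2\alpha))$ | $\Omega(n^{1/(\alpha+1)})$ |
| $O(\log n)$ paths, $\{0,1\}$-demands | $O\big(\frac{\log^3n}{\log\log n}\big)$ | $O(\log n)$ | $\Omega\big(\frac{\log n}{\log\log\log n}\big)$ |
| $O(\log n)+\mathrm{cut}$ paths, all integral demands | $O\big(\frac{\log^4n}{\log\log n}\big)$ | $O(\log n)$ | $\Omega\big(\frac{\log n}{\log\log\log n}\big)$ |

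**Consequence: Logarithmically Many Paths Lose Almost Nothing.** Sample $O(\varepsilon^{-2}\log n)$ paths per pair from any $R$, where $0<\varepsilon\le1$. With high probability, every demand with entries at most $1$ can be routed fractionally so that each edge carries at most $1+\varepsilon$ times its load under $R$, plus $\varepsilon$.

**Consequence: The Value of Each Additional Path.** The optimal exponents are now known for every constant $\alpha$. With four paths per pair, as used in [KYY+18], the best worst-case ratio is $\tilde\Theta(n^{2/5})$ on $\{0,1\}$-demands and $\tilde\Theta(n^{1/5})$ on permutations. The tilde hides polylogarithmic factors.

**Consequence: Correlation Helps on Permutations.** Independent samples can lose $\Omega(n^{2/(\alpha+1)})$ on permutation demands, even when drawn from a $1$-competitive oblivious routing. Sharing random choices among sources halves this exponent.

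**Technical Challenges.** The argument of [ZHR23] loses one logarithm by repeatedly routing half of the remaining demand, and another by grouping demands by magnitude. We avoid both losses by controlling all prefixes of many orderings of the pairs and applying duality once. To obtain the exact exponent, we let a path carry more than its share when it avoids loaded edges.

**Paper organization.** Section 2 states the results for integral routing. Sections 3 and 4 cover earlier work and notation. Section 5 proves the sampling theorems, and Section 6 derives their integral consequences. Section 7 treats permutations, and Section 8 proves the lower bounds. One calculation is deferred to Appendix A.

## 2 Technical Discussion

### 2.1 Overview of Concepts

We use the model of [ZHR23].

**Definition 2.1 (Path System).** A *path system*, or *semi-oblivious routing*, $\mathcal P$ assigns a nonempty set $P(s,t)$ of simple $(s,t)$-paths to each ordered pair of distinct vertices. It is *$\alpha$-sparse* if $|P(s,t)|\le\alpha$ for all pairs. It is *$(\alpha+\mathrm{cut})$-sparse* if $|P(s,t)|\le\alpha+\mathrm{cut}(s,t)$ for all pairs.

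**Types of Demands.** A *demand* $d$ assigns a nonnegative real to each pair. A *$\{0,1\}$-demand* takes only the values $0$ and $1$. A *permutation demand* is a $\{0,1\}$-demand in which each vertex occurs at most once as a source and at most once as a destination.

**Fractional vs. Integral Routing.** A fractional routing may split $d(s,t)$ arbitrarily among paths. An integral routing sends an integer amount on each path. The *competitive ratio* of $\mathcal P$ on a class of demands is the worst ratio between the least congestion achievable on $\mathcal P$ and the least congestion achievable on all paths. For an *integral semi-oblivious routing*, both minima are taken over integral routings.

### 2.2 Formal Overview of Results for Integral Routings

Throughout, $\alpha$ is a positive integer, and no implicit constant depends on it.

**Low-Sparsity Case.**

**Theorem 2.2.** *Every $n$-vertex graph with polynomially many edges has an $\alpha$-sparse integral semi-oblivious routing that is $O(n^{2/(\alpha+1)}\log n)$-competitive on $\{0,1\}$-demands.*

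**Theorem 2.3.** *Every such graph has an $\alpha$-sparse integral semi-oblivious routing that is $O(n^{1/(\alpha+1)}\log^2n\,\log(2\alpha))$-competitive on permutation demands.*

**Lemma 2.4 (Impossibility).** *For all $n$ and $\alpha$, there is a simple $n$-vertex graph on which every $\alpha$-sparse integral semi-oblivious routing has ratio $\Omega(n^{2/(\alpha+1)})$ on $\{0,1\}$-demands. There is another on which every such routing has ratio $\Omega(n^{1/(\alpha+1)})$ on permutation demands.*

**Logarithmic-Sparsity Case.** Theorem 2.2 gives ratio $O(\log n)$ with $\lceil\log n\rceil$ paths per pair. At the sparsity $O(\log n/\log\log n)$ used in [ZHR23], it gives $O(\log^{1+\varepsilon}n)$ for any fixed $\varepsilon>0$: take $\alpha=\lceil 2\log n/(\varepsilon\log\log n)\rceil$. The next lemma limits further improvement.

**Lemma 2.5 (Impossibility).** *For all $n$ and $\alpha$, there is an $n$-vertex graph with $O(n)$ edges on which every $(\alpha-1+\mathrm{cut})$-sparse integral semi-oblivious routing has ratio $\Omega(\log n/\log\log(4\alpha))$ on permutation demands. In particular, this holds for $\alpha$-sparse routings.*

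**Arbitrary Integral Demands.**

**Theorem 2.6.** *Every $n$-vertex graph with polynomially many edges has an $(\alpha+\mathrm{cut})$-sparse integral semi-oblivious routing that is $O(n^{2/(\alpha+2)}\log n)$-competitive on all integral demands. The same ratio holds for fractional routing of all demands.*

We do not close the remaining polylogarithmic gaps between Theorems 2.2 and 2.3 and the lower bounds. For Theorem 2.6, we prove optimality of the exponent only for the sampling construction.

## 3 Related Work

**Oblivious Routing.** Räcke [Räc08] obtained the optimal ratio $O(\log n)$ using a distribution over trees. Goranci, Henzinger, Räcke and Sricharan [GHRS26] recently obtained it with a single electrical routing. Our sampling theorems accept any oblivious routing, whereas Section 7 uses Räcke's trees. With one fixed path per pair, some permutation causes congestion $\Omega(\sqrt n)$ in every bounded-degree graph [BH85, KKT91].

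**Semi-Oblivious Routing.** Hajiaghayi, Kleinberg and Leighton [HKL07] proved an $\Omega(\log n/\log\log n)$ lower bound for polynomially many paths, already on series-parallel graphs. Lemma 2.5 is a variant of their result that tracks the number of paths. To our knowledge, the best previous upper bounds for sparse systems on general graphs are those of [ZHR23]. That work was later used for deterministic local routing [HPR+24].

**Techniques.** From [ZHR23] we take the sampling construction and the strategy of making the failure probability exponentially small in the number of active pairs. Lemma 2.4 sharpens their pigeonhole argument. Exponential potentials are standard in online routing [AAF+97] and in rounding [You95]. Approximating one fixed convex combination by $O(\varepsilon^{-2}\log m)$ samples is also classical [Alt94]. In our setting, one sample must serve all demands.

## 4 Formal Notation

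**Graphs.** The graph $G=(V,E)$ is connected and undirected, with $n\ge4$ vertices and $m\le n^{O(1)}$ unit-capacity edges. Parallel edges are allowed. We often write $j$ for an ordered pair $(s,t)$ of distinct vertices. For a vector $w$ on $E$ and a path $p$, let $w(p)=\sum_{e\in p}w_e$.

**Routings.** A routing, or oblivious routing, $R$ gives a distribution $R(j)$ over simple paths for each pair $j$. It is *on $\mathcal P$* if each $R(j)$ is supported on $P(j)$. For the routing named $R$, we write $\mu_j(e)=\Pr[e\in R(j)]$.

**Congestion.** Let
$$\mathrm{cong}(R,d,e)=\sum_jd(j)\Pr[e\in R(j)],\qquad \mathrm{cong}(R,d)=\max_e\mathrm{cong}(R,d,e).$$
The least fractional and integral congestions of $d$ on $\mathcal P$ are $\mathrm{cong}_{\mathbb R}(\mathcal P,d)$ and $\mathrm{cong}_{\mathbb Z}(\mathcal P,d)$. With all paths allowed, they are $\mathrm{opt}_{\mathbb R}(d)$ and $\mathrm{opt}_{\mathbb Z}(d)$. The system $\mathcal P$ is *$C$-competitive with $R$* if $\mathrm{cong}_{\mathbb R}(\mathcal P,d)\le C\,\mathrm{cong}(R,d)$ for all $d$.

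**Trapping.** An edge set $S$ *traps* the pair $j$ if it meets every path in $P(j)$.

**Probabilities and Logarithms.** "With high probability" means with probability at least $1-n^{-c}$ for any fixed $c$. Implicit constants may depend on $c$ and on the exponent bounding $m$. The logarithm $\log$ has base $2$, and $\ln$ is natural.

## 5 Constructing Sparse Fractional Semi-Oblivious Routings

An *$\alpha$-sample* of $R$ is the path system obtained by drawing $\alpha$ paths from $R(s,t)$ for each pair, with all draws independent. An *$(\alpha+\mathrm{cut})$-sample* makes $\alpha+\mathrm{cut}(s,t)$ draws instead. Our main result is the following.

**Theorem 5.1 (Sharp $(\alpha+\mathrm{cut})$-Sample Theorem).** *Let $R$ be an oblivious routing on an $n$-vertex graph with polynomially many edges. With high probability, an $(\alpha+\mathrm{cut})$-sample of $R$ is $C$-competitive with $R$, where*
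$$C=O\left(n^{2/(\alpha+2)}+\frac{\log n}{\log\log n}\right).$$

Lemma 8.1 gives a matching lower bound for all $\alpha\le n$. For $\alpha$-samples we prove a bound on each edge separately.

**Theorem 5.2 ($\alpha$-Sample Theorem).** *Let $\mathcal P$ be an $\alpha$-sample of $R$ and let $0<\delta<1$.*

*(i) Fix $\kappa\ge1$. With probability at least $1-\delta$, every demand $d$ has a routing $R'$ on $\mathcal P$ such that, for every edge $e$,*
$$\mathrm{cong}(R',d,e)\le3\kappa\,\mathrm{cong}(R,d,e)+\left(\frac{6n^2}{\kappa^{\alpha}}+\frac{\ln(m/\delta)}{\alpha}\right)\|d\|_\infty .$$

*(ii) Fix $0<\varepsilon\le1$ and suppose $\alpha\ge8\varepsilon^{-2}\ln(6n^2m/\delta)$. Then the same statement holds with the bound*
$$\mathrm{cong}(R',d,e)\le(1+\varepsilon)\,\mathrm{cong}(R,d,e)+\varepsilon\|d\|_\infty .$$

### 5.1 Technical Overview

**Idea: Keep the Potential Fixed.** Reveal the sampled paths one at a time. Give each edge a weight that is exponential in its load minus an allowance. Each draw raises the allowances according to $R$, which lowers the total weight. We then put just enough flow on the drawn path to restore the total. The loads are controlled by construction, so it remains to show that enough flow is sent. Jensen's inequality gives an exponential moment bound for this amount.

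**Idea: Control Every Prefix.** The moment bound supports a union bound over sequences of pairs. An individual pair may receive too little flow, but every prefix of a sequence receives nearly its total requirement. For the exact exponent, we cannot afford all orderings. We therefore count sequences of unordered blocks.

**Idea: Let Duality Choose the Order.** An obstruction to routing is a length function under which the candidate paths are long. Sort the pairs by the length of their shortest candidate, longest first. A weighted sum with decreasing weights is a nonnegative combination of prefix sums. The prefix guarantee therefore rules out the obstruction.

### 5.2 Structure of the Proof

Both theorems follow from one lemma. In it, $u_j$ bounds the demand of pair $j$, and $v_j$ is the amount that the process aims to send for $j$.

**Lemma 5.3 (Main Lemma).** *Let $J$ be a nonempty set of pairs. Suppose that $P(j)$ contains $k_j\ge1$ draws from $R(j)$ for each $j\in J$, with all draws independent. Fix $K,\beta>0$, $0<\delta<1$, and numbers $u_j>0$ and $v_j\ge\beta u_j$. Put*
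$$q_j=\exp(v_j)\left(1+\frac{Kv_j}{k_j}\right)^{-k_j},$$
*and let $b$ be a positive integer with $b\ge6\sum_{j\in J}q_j$.*

*With probability at least $1-\delta$, every demand $d$ supported on $J$ with $d(j)\le u_j$ has a routing $R'$ on $\mathcal P$ such that, for every edge $e$,*
$$\mathrm{cong}(R',d,e)\le K\,\mathrm{cong}(R,d,e)+B,\qquad B=\frac{\ln(m/\delta)+(b-1)\max_jv_j}{\beta}.$$

We prove this in Section 5.3. In Section 5.4 we choose its parameters to obtain Theorem 5.2 and the following estimate.

**Lemma 5.4.** *Fix $\beta\ge1$, let $\kappa=n^{2/(\alpha+2)}$, and let $\mathcal P$ be an $(\alpha+\mathrm{cut})$-sample of $R$. With high probability, every demand $d$ satisfies*
$$\mathrm{cong}_{\mathbb R}(\mathcal P,d)\le\max\{3\kappa,\exp(3\beta)\}\,\mathrm{cong}(R,d)+O\left(\kappa+\frac{\log n}{\beta}\right)\mathrm{opt}_{\mathbb R}(d).$$

*Proof of Theorem 5.1.* Apply Lemma 5.4 with $\beta=\max\{1,\frac16\ln\ln n\}$. Then $\exp(3\beta)=O(\sqrt{\log n})$ and $\log n/\beta=O(\log n/\log\log n)$. Finally, $\mathrm{opt}_{\mathbb R}(d)\le\mathrm{cong}(R,d)$. ∎

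### 5.3 Proving the Main Lemma

We first describe the process for one pair.

**Lemma 5.5.** *Let $w$ be a strictly positive probability vector on $E$, let $c>0$, and let $p_1,\dots,p_k$ be independent draws from $R(j)$. There are amounts $a_1,\dots,a_k\ge0$, determined by $w$ and the draws, with the following property. If $A=\sum_ia_i$ and $f(e)=\sum_{i:\,e\in p_i}a_i$, then*
$$\sum_ew_e\exp\big(f(e)-ck\mu_j(e)\big)\le1\ \text{ for every outcome},\qquad \mathbb E[\exp(-A)]\le(1+c)^{-k}.$$

*Proof.* Start with $w^0=w$. In step $i$, define
$$\tilde w_e=\frac{w^{i-1}_e}{1+c\mu_j(e)},\qquad \rho_i=\frac{\tilde w(p_i)}{\sum_e\tilde w_e\mu_j(e)},\qquad a_i=\ln\left(1+\frac c{\rho_i}\right).$$
Paths are nonempty, so $\rho_i$ is well defined and positive. Set $w^i_e=\tilde w_e\exp(a_i)$ for $e\in p_i$, and $w^i_e=\tilde w_e$ otherwise. The total weight is preserved:
$$\sum_ew^i_e=\sum_e\tilde w_e+\frac c{\rho_i}\tilde w(p_i)=\sum_e\tilde w_e\big(1+c\mu_j(e)\big)=\sum_ew^{i-1}_e .$$
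Since
$$w^k_e=w_e\exp(f(e))\,(1+c\mu_j(e))^{-k}\ge w_e\exp\big(f(e)-ck\mu_j(e)\big),$$
the first claim follows.

Conditioned on $p_1,\dots,p_{i-1}$, the variable $\rho_i$ has mean $1$. The function $\rho\mapsto\rho/(\rho+c)$ is concave, so
$$\mathbb E[\exp(-a_i)\mid p_1,\dots,p_{i-1}]=\mathbb E\left[\frac{\rho_i}{\rho_i+c}\,\middle|\,p_1,\dots,p_{i-1}\right]\le\frac1{1+c}.$$
Iterating over $i$ proves the second claim. ∎

Next we process a sequence of pairs. Put $\theta_j=\beta u_j/v_j\in(0,1]$. For a probability vector $\ell$ on $E$, let
$$x_j(\ell)=\min_{p\in P(j)}\ell(p),\qquad y_j(\ell)=\sum_e\ell_e\mu_j(e).$$
Both lie in $[0,1]$.

**Lemma 5.6.** *For every sequence $\sigma$ of distinct pairs from $J$ there are random variables $A^\sigma_j\ge0$, $j\in\sigma$, such that:*

*(a) if $\sigma'$ is a prefix of $\sigma$, then $A^{\sigma'}_j=A^\sigma_j$ for all $j\in\sigma'$;*

*(b) $\mathbb E\exp\big(\sum_{j\in\sigma}(v_j-A_j^\sigma)\big)\le\prod_{j\in\sigma}q_j$;*

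*(c) for every outcome and every probability vector $\ell$,*
$$\sum_{j\in\sigma}\theta_jA_j^\sigma x_j(\ell)\le\ln m+K\beta\sum_{j\in\sigma}u_jy_j(\ell).$$

*Proof.* Start with $W_e=1/m$ and handle the pairs in order. For pair $j$, apply Lemma 5.5 to its $k_j$ draws, with $w=W/\sum_eW_e$ and $c=Kv_j/k_j$. Call the resulting total amount $A_j^\sigma$ and the resulting load $f_j$. Then multiply each $W_e$ by
$$\exp\big(\theta_j(f_j(e)-Kv_j\mu_j(e))\big).$$

Property (a) is immediate. The draws of $j$ are independent of the draws of all earlier pairs. Conditioned on those earlier draws, $\exp(v_j-A^\sigma_j)$ therefore has mean at most $q_j$. This gives (b).

By concavity of $z\mapsto z^{\theta_j}$, the update multiplies $\sum_eW_e$ by at most
$$\Big(\sum_ew_e\exp\big(f_j(e)-Kv_j\mu_j(e)\big)\Big)^{\theta_j}\le1 .$$
At the end we thus have $W_e\le1$ for every $e$. Since $\theta_jv_j=\beta u_j$, this says
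$$\sum_{j\in\sigma}\theta_jf_j(e)\le\ln m+K\beta\sum_{j\in\sigma}u_j\mu_j(e).$$
Average this inequality with weights $\ell_e$. The flow $f_j$ has value $A_j^\sigma$ and uses only paths in $P(j)$, so $\sum_e\ell_ef_j(e)\ge A_j^\sigma x_j(\ell)$. This gives (c). ∎

Fix an order on $J$ before sampling. A *block* is a set of $b$ pairs from $J$, listed in this order. A *block sequence* is a concatenation of zero or more disjoint blocks.

**Lemma 5.7.** *With probability at least $1-\delta$, every block sequence $\sigma$ satisfies*
$$\sum_{j\in\sigma}v_j\le\sum_{j\in\sigma}A_j^\sigma+\ln(1/\delta).$$

*Proof.* The empty sequence satisfies the inequality. By Lemma 5.6(b) and Markov's inequality, any other fixed $\sigma$ violates it with probability at most $\delta\prod_{j\in\sigma}q_j$.

Let $Q=\sum_jq_j$. The sum of $\prod q_j$ over all blocks is at most $Q^b/b!\le(3Q/b)^b\le1/2$. The corresponding sum over sequences of $r$ blocks is therefore at most $2^{-r}$. The total failure probability is at most $\delta\sum_{r\ge1}2^{-r}=\delta$. ∎

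The last ingredient is the usual duality between congestion and path lengths.

**Lemma 5.8.** *For every path system $\mathcal P$, demand $d$ and $K\ge0$,*
$$\min_{R'\text{ on }\mathcal P}\ \max_e\big(\mathrm{cong}(R',d,e)-K\,\mathrm{cong}(R,d,e)\big)=\max_\ell\sum_jd(j)\big(x_j(\ell)-Ky_j(\ell)\big),$$
*where $\ell$ ranges over probability vectors on $E$.*

*Proof.* Replace the maximum over edges by a maximum over $\ell$ and apply the minimax theorem. For fixed $\ell$, the best routing puts each pair on its shortest candidate path. ∎

*Proof of Lemma 5.3.* Fix an outcome for which Lemma 5.7 holds. Fix any $\ell$ and omit it from the notation. Let $J^+=\{j\in J:x_j>Ky_j\}$.

Sort $J^+$ by nonincreasing $\theta_jx_j$ and cut the list into consecutive groups of $b$ pairs, leaving fewer than $b$ pairs at the end. Listing each full group in the fixed order gives a block sequence $\sigma$. Put $A_j=A_j^\sigma$ for $j\in\sigma$, and $A_j=0$ for the leftover pairs.

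For $\tau\in[0,1)$, the set $J_\tau=\{j\in J^+:\theta_jx_j>\tau\}$ is an initial segment of the sorted list. It consists of some initial blocks of $\sigma$ and at most $b-1$ further pairs. Apply Lemma 5.7 to those initial blocks and use Lemma 5.6(a). We obtain
$$\sum_{j\in J_\tau}v_j\le\sum_{j\in J_\tau}A_j+\Lambda,\qquad\text{where }\Lambda=\ln(1/\delta)+(b-1)\max_jv_j .$$
Integrate over $\tau\in[0,1)$, and then apply Lemma 5.6(c):
$$\beta\sum_{j\in J^+}u_jx_j=\sum_{j\in J^+}v_j\theta_jx_j\le\sum_{j\in\sigma}A_j\theta_jx_j+\Lambda\le K\beta\sum_{j\in J^+}u_jy_j+\ln m+\Lambda .$$
Every demand allowed in the lemma consequently satisfies
$$\sum_jd(j)(x_j-Ky_j)\le\sum_{j\in J^+}u_j(x_j-Ky_j)\le B.$$
Since $\ell$ was arbitrary, Lemma 5.8 completes the proof. ∎

### 5.4 Finishing the Reduction

*Proof of Theorem 5.2.* By scaling, it suffices to treat $\|d\|_\infty=1$. Apply Lemma 5.3 to all pairs, with $k_j=\alpha$ and $u_j=1$.

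For (i), take $v_j=\beta=\alpha$ and $K=3\kappa$. Then $q_j\le\kappa^{-\alpha}$, so we may take $b=\lceil6n^2\kappa^{-\alpha}\rceil$. This gives $B\le\ln(m/\delta)/\alpha+6n^2\kappa^{-\alpha}$.

For (ii), let $\eta=\varepsilon/4$, and take $v_j=\beta=\eta\alpha$ and $K=1+\varepsilon$. Since $K\le2$,
$$\ln(1+K\eta)\ge K\eta-2\eta^2=\eta+\varepsilon^2/8 .$$
Thus $q_j\le\exp(-\alpha\varepsilon^2/8)\le1/(6n^2)$, and we may take $b=1$. This gives $B=4\ln(m/\delta)/(\varepsilon\alpha)\le\varepsilon$. ∎

*Proof of Lemma 5.4.* Let $\delta$ be an inverse polynomial in $n$ and put $K=\max\{3\kappa,\exp(3\beta)\}$. Write $\lambda_j$ for the minimum cut of pair $j$. Scale so that $\mathrm{opt}_{\mathbb R}(d)=1$, which implies $d(j)\le\lambda_j$. Write $d=d_1+d_2$, where $d_1$ is supported on the pairs with $\lambda_j\le2$ and $d_2$ on the remaining pairs.

The first $\alpha+1$ draws of all pairs form an $(\alpha+1)$-sample. We have
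$$n^2\kappa^{-(\alpha+1)}=\kappa,\qquad \frac{\ln n}{\alpha+1}\le\ln\kappa\le\kappa,\qquad\|d_1\|_\infty\le2.$$
Theorem 5.2(i) therefore routes $d_1$ with load at most $K\,\mathrm{cong}(R,d_1,e)+O(\kappa)$ on each edge $e$.

If there are pairs with $\lambda_j\ge3$, apply Lemma 5.3 to them with
$$k_j=\alpha+\lambda_j,\qquad u_j=\lambda_j,\qquad v_j=\alpha+\beta\lambda_j .$$
Here $v_j\ge k_j$ and $\lambda_j\le3(\lambda_j-2)$, so
$$q_j\le\Big(\exp(\alpha)K^{-(\alpha+2)}\Big)\Big(\exp(\beta\lambda_j)K^{-(\lambda_j-2)}\Big)\le\frac1{9n^2}\cdot1 .$$
We may take $b=1$. This routes $d_2$ with load at most $K\,\mathrm{cong}(R,d_2,e)+\ln(m/\delta)/\beta$ on each edge.

With probability at least $1-2\delta$, both guarantees hold for all demands. Adding the two loads proves the lemma. ∎

## 6 Integral Semi-Oblivious Routing

We use two known results.

**Lemma 6.1 (Rounding; [RT87], in the form of [ZHR23, Corollary 6.4]).** *Every path system $\mathcal P$ and integral demand $d$ satisfy $\mathrm{cong}_{\mathbb Z}(\mathcal P,d)\le2\,\mathrm{cong}_{\mathbb R}(\mathcal P,d)+3\ln m$.*

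**Theorem 6.2 ([Räc08]).** *Every $n$-vertex graph has a routing $R$ with $\mathrm{cong}(R,d)\le O(\log n)\,\mathrm{opt}_{\mathbb R}(d)$ for all $d$.*

Let $R$ be this routing. Every nonzero integral demand satisfies $\mathrm{opt}_{\mathbb Z}(d)\ge\max\{1,\mathrm{opt}_{\mathbb R}(d)\}$.

*Proof of Theorem 2.2.* Apply Theorem 5.2(i) with $\kappa=n^{2/(\alpha+1)}$ and $\delta=1/n$. Since $n^2\kappa^{-\alpha}=\kappa$, every nonzero $\{0,1\}$-demand satisfies
$$\mathrm{cong}_{\mathbb R}(\mathcal P,d)\le3\kappa\,\mathrm{cong}(R,d)+O(\kappa+\log n)\le O(\kappa\log n)\,\mathrm{opt}_{\mathbb Z}(d).$$
Now apply Lemma 6.1. ∎

*Proof of Theorem 2.6.* Lemma 5.4 with $\beta=1$ gives $\mathrm{cong}_{\mathbb R}(\mathcal P,d)\le O(n^{2/(\alpha+2)}\log n)\,\mathrm{opt}_{\mathbb R}(d)$ for all $d$. Lemma 6.1 gives the integral statement. ∎

## 7 Semi-Oblivious Routing for Permutation Demands

Independent sampling gives the adversary about $n^2$ independent chances to find an unlucky pair, and the unlucky pairs tend to have distinct endpoints. We instead let groups of sources share their choices. Unlucky pairs then concentrate on few sources, each of which a permutation can use only once.

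**Decomposition trees.** A *decomposition tree* $T$ has leaf set $V$. Each of its nodes is mapped to a vertex of $G$, with leaves mapped to themselves. Each tree edge $a$ is mapped to a path $\pi(a)$ between the images of its ends. Let $c_T(a)$ be the number of edges of $G$ whose endpoints are separated in $T$ by $a$. Concatenating the images along the tree path from $s$ to $t$, and erasing cycles, gives a simple path $T(s,t)$.

**Theorem 7.1 ([Räc08]).** *There is a distribution over decomposition trees and a number $C=O(\log n)$ such that every edge $e$ of $G$ satisfies*
$$\mathbb E_T\Big[\sum_{a:\,e\in\pi(a)}c_T(a)\Big]\le C.$$

For multigraphs, apply Räcke's capacitated statement after merging parallel edges, and then choose among the parallel copies uniformly.

**The construction.** Put
$$K=8n^{1/(\alpha+1)},\qquad z=\max\{1,\lfloor K/\alpha\rfloor\}.$$
List the vertices in depth-first preorder of a spanning tree of $G$. Cut the list into consecutive groups of size $z$, allowing a smaller last group. There are $g\le1+2\alpha n/K$ groups.

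Each group $X$ draws $\alpha$ trees $T_{X,1},\dots,T_{X,\alpha}$ from Theorem 7.1, with all draws independent. For $s\in X$, set
$$P(s,t)=\{T_{X,i}(s,t):1\le i\le\alpha\}.$$

**Lemma 7.2.** *With probability at least $1/2$, the following holds for every $S\subseteq E$ and every permutation demand $d$. The set $S$ traps at most $K(9C+\ln(3m))\,|S|\,\mathrm{opt}_{\mathbb Z}(d)$ pairs of $d$.*

*Proof.* Fix a nonempty $S$. Given a tree $T$, delete every tree edge whose image meets $S$. The remaining components partition $V$. If $T(s,t)$ meets $S$, this partition separates $s$ from $t$.

Let $\Delta(u,v)$ be the probability that the partition of a random tree separates $u$ from $v$. This is a pseudometric. By Theorem 7.1,
$$\sum_{uv\in E}\Delta(u,v)\le\mathbb E_T\Big[\sum_{a:\,\pi(a)\cap S\ne\emptyset}c_T(a)\Big]\le C|S|.\tag{1}$$

*A random variable for each group.* Let $\Delta(v,X)=\min_{s\in X}\Delta(v,s)$. Let $U_{X,i}$ be the set of vertices whose part, in the partition of $T_{X,i}$, contains no vertex of $X$. Put $U_X=\bigcap_iU_{X,i}$, and define
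$$\psi_X(v)=\min\{1,\max\{0,\,2-K\Delta(v,X)\}\},\qquad\phi_X(v)=\psi_X(v)\,\mathbf 1[v\in U_X].$$
Lemma A.1 in the appendix shows that
$$\mathbb E|\phi_X(u)-\phi_X(v)|\le(\alpha+2)(2/K)^{\alpha-1}\Delta(u,v).\tag{2}$$

Call $X$ *split* if one of its $\alpha$ partitions separates two vertices of $X$. Set $Y_X=z$ if $X$ is split, and otherwise set
$$Y_X=\min\Big\{z,\ \sum_{uv\in E}|\phi_X(u)-\phi_X(v)|\Big\}.$$
These variables are independent, lie in $[0,K]$, and do not depend on a demand.

*Counting trapped pairs.* Let $d$ be a nonzero permutation demand, and fix an integral routing of it with congestion $c=\mathrm{opt}_{\mathbb Z}(d)\ge1$. By the triangle inequality and (1), the sum of $\Delta(s,t)$ over the pairs of $d$ is at most $cC|S|$. Hence at most $cKC|S|$ of these pairs have $\Delta(s,t)>1/K$.

Call the other pairs of $d$ *near*. We claim that at most $cY_X$ trapped near pairs have their source in $X$. There are at most $z$ pairs with source in $X$, so assume that $X$ is not split. A trapped near pair $(s,t)$ then has $t\in U_X$, and therefore $\phi_X(t)=1$ and $\phi_X(s)=0$. So $\phi_X$ varies by at least $1$ along its path in the fixed routing. Summing over these paths bounds their number by $c\sum_{uv\in E}|\phi_X(u)-\phi_X(v)|$, which proves the claim.

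The number of trapped pairs is consequently at most
$$c\Big(KC|S|+\sum_XY_X\Big).\tag{3}$$

*The expectation.* The depth-first traversal uses each spanning-tree edge twice, and the groups are covered by nonoverlapping pieces of this traversal. A partition that separates two vertices of $X$ must separate the ends of an edge in its piece. By (1),
$$\sum_X\Pr[X\text{ is split}]\le2\alpha C|S|.$$
If $z=1$, no group is split, and otherwise $\alpha z\le K$. So split groups contribute at most $2KC|S|$ to $\sum_X\mathbb EY_X$.

By (1) and (2), the remaining contribution is at most $g(\alpha+2)(2/K)^{\alpha-1}C|S|$. Using $K\ge8$ and $n=(K/8)^{\alpha+1}$,
$$g(\alpha+2)(2/K)^{\alpha-1}\le(\alpha+2)4^{1-\alpha}+\frac{\alpha(\alpha+2)}{8\cdot4^\alpha}K\le2K .$$
Thus $\sum_X\mathbb EY_X\le4KC|S|$.

*The union bound.* Since $\exp(x)\le1+2x$ on $[0,1]$, independence gives $\mathbb E\exp(\sum_XY_X/K)\le\exp(8C|S|)$. Therefore
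$$\Pr\Big[\sum_XY_X>K(8C+\ln(3m))|S|\Big]\le(3m)^{-|S|}.$$
The sum over nonempty $S$ is at most $\sum_{k\ge1}3^{-k}=1/2$. Together with (3), this proves the lemma. ∎

For sparse systems, a bound on trapping implies a bound on congestion.

**Lemma 7.3.** *Let $\mathcal P$ be $\alpha$-sparse and let $d$ be a permutation demand. If every $S\subseteq E$ traps at most $\rho|S|$ pairs of $d$, then*
$$\mathrm{cong}_{\mathbb R}(\mathcal P,d)\le2\rho\,(1+\ln(2\alpha))(1+\ln n).$$

*Proof.* Fix a probability vector $\ell$. Number the at most $n$ pairs of $d$ so that their shortest candidate lengths satisfy $x_1\ge x_2\ge\cdots$.

For an index $i$ with $x_i>0$, form $S$ by drawing $\lceil\ln(2\alpha)/x_i\rceil\le(1+\ln(2\alpha))/x_i$ independent edges from $\ell$. Each candidate path of the first $i$ pairs misses $S$ with probability at most $1/(2\alpha)$. Each of these pairs is thus trapped with probability at least $1/2$. Taking expectations gives
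$$i/2\le\rho\,(1+\ln(2\alpha))/x_i .$$
Sum the resulting bounds on $x_i$ and apply Lemma 5.8 with $K=0$. ∎

*Proof of Theorem 2.3.* Fix an outcome satisfying Lemma 7.2. For each nonzero permutation demand, apply Lemma 7.3 with $\rho=O(n^{1/(\alpha+1)}\log n)\,\mathrm{opt}_{\mathbb Z}(d)$, and round using Lemma 6.1. ∎

## 8 Lower Bounds

We pad graphs with pendant vertices when needed to reach exactly $n$ vertices. This creates no new simple paths between existing vertices.

### 8.1 Independent Samples

**Lemma 8.1.** *Let $n$ be sufficiently large and let $1\le\alpha\le n$. There is an $n$-vertex graph with at most $n^3$ edges, and a $1$-competitive oblivious routing $R$ on it, with the following property. With probability at least $1/2$, the competitive ratio of an $(\alpha+\mathrm{cut})$-sample relative to $R$ is*
$$\Omega\left(n^{2/(\alpha+2)}+\frac{\log n}{\log\log n}\right).$$
*The analogous statement holds for $\alpha$-samples with the bound $\Omega(n^{2/(\alpha+1)})$, witnessed by a permutation demand with $\mathrm{opt}_{\mathbb Z}(d)=1$.*

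*Proof.* We give one graph for each term. The first statement follows by choosing the graph for the larger term.

*The polynomial term.* Take two stars with $r=\lfloor n/2\rfloor-1$ leaves each. Two leaves have minimum cut $1$, so each such pair receives $a$ draws, where $a=\alpha+1$ or $a=\alpha$ according to the type of sample. Join the centers by
$$k=\lfloor(r/2)^{2/(a+1)}\rfloor\le r/2$$
parallel edges. The routing $R$ that chooses among these edges uniformly is $1$-competitive.

Fix one middle edge. Call a pair consisting of a left leaf and a right leaf *bad* if all its draws use this edge. Pairs are bad independently, each with probability $p=k^{-a}$.

Visit the left leaves in turn, and match each to an unmatched right leaf through a bad pair whenever possible. Until $k$ pairs are matched, at least $r/2$ right leaves are available. Each such step succeeds with conditional probability at least
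$$1-\exp(-pr/2)\ge\min\{1/2,\ pr/4\}\ge k/r .$$
A binomial variable with integer mean has that mean as a median [KB80]. So we find $k$ disjoint bad pairs with probability at least $1/2$. Their permutation demand has $\mathrm{cong}(R,d)=\mathrm{opt}_{\mathbb Z}(d)=1$, while its congestion on the sample is $k=\Omega(n^{2/(a+1)})$.

*The logarithmic term.* Let $r$ now be the largest integer with $r^r\le\sqrt n$, so $r=\Theta(\log n/\log\log n)$. Take an $n$-vertex path with ends $s$ and $t$. Replace each link by $\alpha r$ parallel edges, divided into $\alpha$ colors with $r$ edges each.

The routing $R$ chooses one uniform color and then, independently in each link it must cross, a uniform edge of that color. It spreads load evenly in every link and is therefore $1$-competitive.

The pair $(s,t)$ receives $\alpha+\alpha r\le2\alpha r$ draws. Condition on their colors, and divide the draws into at most $3\alpha$ batches, each of one color and of size at most $r$. In a given link, all paths of a batch use the same edge with probability at least $r^{-r}\ge n^{-1/2}$. These events are independent across links.

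With probability at least $1-3n\exp(-(n-1)/\sqrt n)\ge1/2$, every batch thus has a common edge. Then at most $3\alpha$ edges trap $(s,t)$. A unit demand from $s$ to $t$ has congestion at least $1/(3\alpha)$ on the sample and exactly $1/(\alpha r)$ under $R$. The ratio is at least $r/3$. ∎

### 8.2 Arbitrary Path Systems

*Proof of Lemma 2.4.* Let $r=\lfloor n/4\rfloor$. Put $M=r^2$ for $\{0,1\}$-demands and $M=r$ for permutation demands. Let $\rho=\lfloor M^{1/(\alpha+1)}/6\rfloor$. Competitive ratios are at least $1$, so it suffices to prove a lower bound of $\rho$ when $\rho\ge1$. Put $k=\alpha\rho$. From $r^2\ge(6\rho)^{\alpha+1}\ge\alpha^2\rho^2$ we get $k\le r$.

Take a left and a right copy of the complete bipartite graph on $r$ *terminals* and $k$ *gates*. Join the $i$th left gate to the $i$th right gate by a *middle edge*. Any $k$ pairs from left terminals to right terminals can be routed with congestion $1$, by giving each pair its own middle edge.

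Consider all $r^2$ such pairs in the first case, and a fixed perfect matching of the terminals in the second. Each of these $M$ pairs is trapped by some set of exactly $\alpha$ middle edges. Moreover,
$$k\binom k\alpha\le\alpha\rho\,(3\rho)^\alpha\le(6\rho)^{\alpha+1}\le M .$$
So one set of $\alpha$ middle edges traps $k$ of the pairs. Their demand has integral optimum $1$, but has congestion at least $k/\alpha=\rho$ on the path system. ∎

*Proof of Lemma 2.5.* Let $L=\lceil32\ln(2\alpha)\rceil$ and $h=\lfloor\log(n/3)/\log(4L)\rfloor$. It suffices to prove a lower bound of $h/64$ when $h\ge1$.

*The graph.* Let $D_0$ be an edge, with its ends as terminals. Form $D_i$ by joining $2L$ *segments* in series, each consisting of two copies of $D_{i-1}$ in parallel. These copies are its *children*, and its terminals are the two ends of the series. The graph $D_i$ has $(4L)^i$ edges and contains $2^i$ edge-disjoint paths between its terminals.

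For every copy of $D_i$ in $D_h$, with $1\le i\le h$, add $2^{i-1}$ pairs of new leaves. In each pair, attach the source to the midpoint of the copy, between segments $L$ and $L+1$. Attach the destination to the left terminal of the copy.

The resulting graph has at most $3(4L)^h\le n$ vertices and $O(n)$ edges. Each new pair has minimum cut $1$, and hence at most $\alpha$ candidate paths. Fix the path system.

*A random demand.* Declare $D_h$ *active*. In each segment of an active copy, independently choose one of the two children uniformly to be active, and call the other *idle*. Exactly $(2L)^{h-i}$ copies of $D_i$ are active. In particular, there are $(2L)^h$ active edges.

Let $d$ consist of the new pairs of all active copies. This is a permutation demand. An active copy of $D_i$ can route its $2^{i-1}$ pairs edge-disjointly through its idle children. All idle children of active copies are mutually edge-disjoint, so $\mathrm{opt}_{\mathbb Z}(d)=1$.

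*Active edges on a fixed path.* Condition on a copy of $D_i$ being active, and fix a simple path between its terminals inside it. Let $Z_i$ be the number of active edges on this path. Then $Z_0=1$. For $i\ge1$, the variable $Z_i$ is a sum of $2L$ independent terms, each a fair bit times an independent copy of $Z_{i-1}$.

Hence $\mathbb EZ_i=L^i$, and $\nu_i=\mathrm{Var}(Z_i)/L^{2i}$ satisfies
$$\nu_0=0,\qquad\nu_i=(\nu_{i-1}+1/2)/L .$$
Since $L\ge5$, we have $\nu_i\le1/8$. Chebyshev's inequality gives $\Pr[Z_i\ge L^i/2]\ge1/2$.

Now take a candidate path of a pair belonging to this active copy, where $i\ge1$. Between the midpoint and the first terminal of the copy that it reaches, the path crosses $L$ segments, each through one child. Independently, each of these segments contributes at least $L^{i-1}/2$ active edges with probability at least $1/4$.

By a Chernoff bound, fewer than $L/8$ segments do so with probability at most $\exp(-L/32)\le1/(2\alpha)$. With probability at least $1/2$, every candidate path of the pair therefore contains at least $L^i/16$ active edges.

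*The congestion.* Summing over pairs, the least possible total load on active edges has expectation at least
$$\sum_{i=1}^h(2L)^{h-i}\cdot2^{i-1}\cdot\frac{L^i}{32}=\frac h{64}(2L)^h .$$
For some outcome, every routing on the path system thus puts load at least $h/64$ on an active edge. ∎

## A Deferred Proof

**Lemma A.1.** *In the notation of the proof of Lemma 7.2, every group $X$ and all vertices $u,v$ satisfy*
$$\mathbb E|\phi_X(u)-\phi_X(v)|\le(\alpha+2)(2/K)^{\alpha-1}\Delta(u,v).$$

*Proof.* Omit the subscript $X$. The sets $U_1,\dots,U_\alpha$ are independent, and every vertex $w$ satisfies $\Pr[w\in U_i]\le\Delta(w,X)$. Each $U_i$ is a union of parts of its partition, so it contains exactly one of $u,v$ with probability at most $\Delta(u,v)$.

Assume $\Delta(u,X)\le\Delta(v,X)$. We have
$$|\phi(u)-\phi(v)|\le\mathbf 1[u\in U]\,|\psi(u)-\psi(v)|+\psi(v)\,\big|\mathbf 1[u\in U]-\mathbf 1[v\in U]\big| .$$

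The first term vanishes unless $\Delta(u,X)<2/K$. Since $|\psi(u)-\psi(v)|\le K\Delta(u,v)$, its expectation is at most
$$(2/K)^\alpha K\Delta(u,v)=2(2/K)^{\alpha-1}\Delta(u,v).$$

The second term vanishes unless both vertices are at distance less than $2/K$ from $X$. In that case, independence and a union bound give
$$\Pr[u\in U,\ v\notin U]\le(2/K)^{\alpha-1}\sum_{i=1}^\alpha\Pr[u\in U_i,\ v\notin U_i],$$
and likewise with $u$ and $v$ exchanged. The second term therefore has expectation at most $\alpha(2/K)^{\alpha-1}\Delta(u,v)$. Adding the two bounds proves the lemma. ∎
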